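# On Smooth Transferability: When Stability Across Sizes Forces Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph model is transferable if it is unchanged by duplicating nodes and is continuous in a norm that compares graphs of all sizes. We determine what such models can compute when their gradients are also uniformly continuous across sizes. For every norm satisfying two mild conditions, exactly one of two things happens. If the unit ball is close in cut norm to graphs with bounded weights, these models are universal. Otherwise, and in particular for every operator norm, none of them separates more graphs than color refinement, whatever its architecture. The tasks they approximate are then exactly those approximated by message passing. For operator norms we also find the cost of going further: every task beyond message passing requires a smoothness constant of order $\log N$ on graphs with $N$ nodes, and this order suffices.

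## 1 Introduction

Graph neural networks are often trained on small graphs and used on large ones. Levin, Ma, Díaz and Villar [1] explain this practice through two properties of a model. It should identify a graph with its duplicates, and it should be continuous in a norm shared by all sizes. They also give a recipe for building such *transferable* models layer by layer.

When they apply the recipe to invariant graph networks in the operator norm, the result is again a kind of message-passing network. Their construction does not extend to higher-order networks, and, following [5], they suspect that more expressive networks must be discontinuous. Yet on graphs with weights in $[0,1]$ there are transferable architectures that are universal [6]. It is thus unclear whether the obstruction lies in particular layers or in transferability itself. We ask:

> *Given a norm, what can be computed by any model whatsoever that transfers in that norm?*

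We answer this for *smoothly transferable* models, whose gradients have a modulus of continuity independent of the size. Infinitely many inequivalent norms are available, and the Weisfeiler–Leman (WL) hierarchy has infinitely many levels. Nevertheless, there are only two outcomes: either every continuous task can be approximated, or exactly the message-passing tasks can.

The mechanism is symmetry. Duplicating a graph creates many automorphisms, and the gradient of an invariant model vanishes in any direction that averages to zero under them. A path of $k$ such steps, each of length $O(1/k)$, barely changes a smooth model. We show that when the norm leaves room for sparse graphs, such paths connect any two graphs that color refinement cannot distinguish.

**Our contributions.**

- (*A dichotomy for norms*) For every admissible norm, we identify the tasks approximated by smoothly transferable models (Theorem 3.1). No such norm produces an intermediate level of the WL hierarchy.
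- (*A characterization of message passing*) For operator norms, the dichotomy characterizes message passing without reference to layers, locality or tensor order. The WL barrier extends to node features and node-level outputs (Proposition 3.2).
- (*The cost of expressivity*) In operator norms, the best smoothness constant for a task on graphs with at most $N$ nodes is bounded if message passing can approximate the task, and is $\Theta(\log N)$ otherwise (Theorem 4.1).

**Notation.** Inner products and $p$-norms are taken with respect to probability measures. We write $uv^\top$ for the kernel $u(x)v(y)$, and $\mathbf 1$ for the constant kernel. For functions $u_1,\dots,u_M$ and $I\subseteq[M]$, we set $u_I=\prod_{i\in I}u_i$. The coordinate functions on $\{\pm1\}^M$ are $r_1,\dots,r_M$.

**Outline.** Section 2 sets up the framework, Section 3 presents the dichotomy, and Section 4 quantifies it. Proofs appear in Appendices A–C and limitations in Appendix D.

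### Related work

**GNN transferability.** Transferability has been studied for convolutional and message-passing networks [2, 3], invariant graph networks [4, 5], and sparse graph limits [7, 8]. General frameworks appear in [1, 9]. The closest work is [1], whose setting we adopt, and [6], which proves universality on bounded graphons in the cut metric. Our positive results require in addition that the approximating models be smooth on every ball of the given norm. Our negative results apply to all models rather than to a given architecture.

**Expressivity.** Message passing is bounded by color refinement, also called 1-WL [10, 11]. Color refinement is characterized by tree counts [13], and this theory extends to graphons [12, 14, 15]. We derive the same bound from an analytic hypothesis alone. Derivatives of graphon parameters are studied in [17], which characterizes those with vanishing higher derivatives.

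**Techniques.** The use of many short steps annihilated by symmetry comes from Hájek's work on smooth functions on $c_0$ [18]. Lemma A.4 is a weighted version of Leighton's common covering theorem [19]. Our approximating models use smoothing by strongly concave maximization [20], and read off an output by perturbing an energy, as in equilibrium propagation [21]. The cutoff in Appendix C.2 is modeled on Kuiper's smooth norm on $c_0$; see [22].

## 2 How to ask for smoothness across dimensions

A *node space* $\Omega$ is a finite set with positive rational probability weights $\mu$. A *graph* on $\Omega$ is a symmetric function $A\colon\Omega^2\to\mathbb R$. We identify it with the operator $(Au)(x)=\mathbb E_yA(x,y)u(y)$. For uniform weights on $[n]$, this operator is the adjacency matrix divided by $n$. A measure-preserving map $\pi\colon\Omega'\to\Omega$ defines the *pullback* $\pi^*A(x,y)=A(\pi x,\pi y)$.

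**Definition 2.1.** A real function $f$ of graphs is *compatible* if $f(\pi^*A)=f(A)$ for all pullbacks. A *compatible norm* is a compatible function that is a norm on the graphs on each node space.

This is the notion of [1] for the duplication sequence. Indeed, pullbacks between uniform spaces are duplications followed by relabelings, and every node space is the image of a uniform one.

Examples are the entrywise norms $\|A\|_p$, the operator norms $\|A\|_{\mathrm{op},p}$ on $L^p(\Omega)$, and the cut norm
$$\|A\|_\square=\max\{\langle u,Av\rangle:\|u\|_\infty,\|v\|_\infty\le1\},$$
which is within a factor $4$ of the usual one. By symmetry and interpolation,
$$\|A\|_\square\le\|A\|_{\mathrm{op},2}\le\|A\|_{\mathrm{op},p}\le\|A\|_{\mathrm{op},\infty}=\max_x\mathbb E_y|A(x,y)|.$$
So the unit ball of any operator norm contains every simple graph, however sparse, once its operator is normalized by the maximum degree.

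**Definition 2.2.** A compatible, differentiable model $f$ is *smoothly transferable* in a compatible norm if the following holds for every $r>0$. There are $L<\infty$ and a nondecreasing $\omega$ with $\omega(0^+)=0$ such that
$$|Df(A)[H]|\le L\|H\|,\qquad |Df(A)[H]-Df(A')[H]|\le\omega(\|A-A'\|)\,\|H\|$$
for all graphs $A,A',H$ on any common node space with $\|A\|,\|A'\|\le r$.

The first inequality is the locally Lipschitz transferability of [1]. The second asks that gradients transfer as well. It suffices to check both on uniform node spaces.

These models form an algebra. By the chain rule, they include every network composed of compatible layers obeying such bounds, whatever the hidden spaces are. For example, message-passing networks with normalized sum aggregation and $C^2$ activations are smoothly transferable in $\|\cdot\|_{\mathrm{op},\infty}$, as one sees by measuring hidden features in the sup norm.

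### 2.1 Which norms

For a partition $P$ of $\Omega$, let $E_P$ be the conditional expectation, and put $A_P=E_PAE_P$.

**Definition 2.3.** A compatible norm is *admissible* if it has two properties.

- (A1, *averaging*) $\|A_P\|\le\|A\|$ for all $A$ and $P$.
- (A2, *small sets of nodes carry little weight*) As $\delta\to0$,
$$\kappa(\delta):=\sup\{\langle u,Av\rangle:\|A\|\le1,\ \|u\|_\infty,\|v\|_\infty\le1,\ \|u\|_2\le\delta\}\to0.$$

An admissible norm is *dense* if for every $\varepsilon>0$ there is $C_\varepsilon$ such that each $A$ in its unit ball satisfies $\|A-B\|_\square\le\varepsilon$ for some graph $B$ with $\|B\|_\infty\le C_\varepsilon$. Otherwise it is *sparse*.

After duplication, any $u$ splits into $\lceil\delta^{-2}\rceil$ pieces supported on sets of measure at most $\delta^2$. Hence $\kappa(1)<\infty$, and $\|A\|_\square\le\kappa(1)\|A\|$.

**Example 2.4.** The entrywise $p$-norms with $p>1$, the Schatten norms and the operator norms are admissible, with (A2) following from Hölder's inequality.

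- The entrywise $p$-norms with $p>1$ are dense: truncate the large entries.
- The Schatten $p$-norms with $p<\infty$ are dense: discarding small eigenvalues leaves a graph of bounded $2$-norm.
- The operator norms are sparse. The identity operator on $[n]$ has norm one, and testing against random signs gives $\|\mathrm{Id}-B\|_\square\ge1-\|B\|_\infty/n$.

### 2.2 Which tasks

Let $\mathcal G$ be the set of graphs of all sizes with entries in $[0,1]$. A *task* is a continuous real function on the compact space of graphons with the cut distance. It is determined by its values on $\mathcal G$. Let $\mathcal T$ be the space of tasks with the sup norm. Homomorphism densities of simple graphs span a dense subspace of $\mathcal T$, and each is Lipschitz in cut norm on $\mathcal G$ by the counting lemma [16].

Let $\mathcal{MP}\subseteq\mathcal T$ be the closure of the polynomials in densities of *trees*. This is also the closure of the message-passing networks with normalized sum aggregation [12]. It does not contain the triangle density.

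A partition $P$ is *equitable* for $A$ if $AE_P=A_P$. This means that nodes of the same class send the same total weight to each class. The stable coloring found by color refinement is the coarsest equitable partition.

**Definition 2.5.** A compatible model is *WL-bounded* if $f(A)=f(A_P)$ whenever $P$ is equitable for $A$.

If color refinement does not distinguish two graphs, their averages over the stable colorings are isomorphic. A WL-bounded model therefore agrees on them.

## 3 Smooth transferability is either free or forces message passing

Let $\mathcal S\subseteq\mathcal T$ be the set of tasks that are uniform limits on $\mathcal G$ of smoothly transferable models.

**Theorem 3.1.** *Fix an admissible norm.*

1. **(Dense norms)** *If the norm is dense, then $\mathcal S=\mathcal T$.*
2. **(Sparse norms)** *If the norm is sparse, then every smoothly transferable model is WL-bounded, and $\mathcal S=\mathcal{MP}$.*

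> *In every operator norm, the tasks that can be approximated with size-independent smoothness are exactly the message-passing tasks.*

The barrier persists for graph signals, and for the cut norm and the entrywise $1$-norm, which violate (A2).

**Proposition 3.2.** *Suppose the norm is admissible and sparse, or that it satisfies (A1) and is bounded by a multiple of $\|\cdot\|_{\mathrm{op},\infty}$. Let $f(A,X)\in\mathbb R^\Omega$ be a model on graphs with features $X\colon\Omega\to\mathbb R^d$ that commutes with pullbacks. Assume it satisfies the bounds of Definition 2.2 in the variable $A$, with outputs measured in $\|\cdot\|_1$, uniformly over $\|X\|_\infty\le r$. Then $f(A,X)=f(A_P,X)$ whenever $P$ is equitable for $A$ and $X$ is constant on its classes.*

| Norm | Type | Approximable tasks |
|---|---|---|
| Entrywise $p$-norm, $1<p\le\infty$ | dense | $\mathcal T$ |
| Schatten $p$-norm, $1\le p<\infty$ | dense | $\mathcal T$ |
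| Operator $p$-norm, $1\le p\le\infty$ | sparse | $\mathcal{MP}$ |
| Cut norm, entrywise $1$-norm | not admissible | contained in $\mathcal{MP}$ |

*Table 1: The norm determines the expressive power.*

We make three remarks. First, the barrier assumes nothing about the architecture. Higher-order tensors, subgraph counts and spectral encodings cannot overcome it while keeping size-independent smoothness. Second, WL-boundedness passes to pointwise limits, so it also covers nonsmooth networks that become smoothly transferable when their activations are mollified. Third, the hypothesis on the gradient cannot be dropped, as the next section shows.

The proofs are in Appendices A and B.

## 4 Going beyond message passing costs a logarithm

Fix $p\in[1,\infty]$ and use the operator $p$-norm. For a compatible model $f$, let $S_N(f)$ be the least $S\in[0,\infty]$ such that $f$ and $Df$ are $S$-Lipschitz on the unit ball of graphs on the uniform space $[n]$, for every $n\le N$. For a task $\Phi$, define
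$$\mathrm{cost}_N(\Phi,\varepsilon)=\inf\Big\{S_N(f): f\text{ compatible},\ \sup_{\mathcal G}|f-\Phi|\le\varepsilon\Big\}.$$

**Theorem 4.1.** *Let $\Phi\in\mathcal T$ and $\Delta=\mathrm{dist}(\Phi,\mathcal{MP})$. As $N\to\infty$,*
$$\mathrm{cost}_N(\Phi,\varepsilon)=\begin{cases}O(1)&\text{if }\varepsilon>\Delta,\\ \Theta(\log N)&\text{if }0<\varepsilon<\Delta,\end{cases}$$
*with constants depending on $\Phi$ and $\varepsilon$. For every $\varepsilon>0$, the bound $O(\log N)$ is attained by models that are globally Lipschitz at all sizes, with a constant independent of $N$.*

Thus Lipschitz transferability alone places no restriction on the task. The whole cost falls on the continuity of the gradient, and its order is the same for the triangle density as for any task higher in the WL hierarchy.

The lower bound follows from a quantitative form of the barrier. Its proof only evaluates the model on graphs with nonnegative weights and degrees at most one.

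**Proposition 4.2.** *Let $A\ge0$ satisfy $\|A\|_{\mathrm{op},\infty}\le1$, and let $P$ be equitable for $A$. There is $n_0$ such that, for every compatible $f$ and every integer $k\ge1$,*
$$|f(A)-f(A_P)|\le\frac{16}{k}\,S_{n_02^k}(f).$$

Both results are proved in Appendix C.

## Appendix A. The WL barrier: details and missing proofs from Section 3

We repeatedly use the following observation. Let a group of measure-preserving permutations fix a graph $Z$, and let $\bar H$ be the average of a graph $H$ under this group. Invariance of $f$ gives $Df(Z)[H]=Df(Z)[\bar H]$. Therefore, if $Z$ and $Z+H$ lie in the ball of Definition 2.2,
$$|f(Z+H)-f(Z)|\le L\|\bar H\|+\|H\|\,\omega(\|H\|).\tag{1}$$

### A.1 Sparse norms contain cubes

For $s=\sum_I\hat s(I)r_I$ on $\{\pm1\}^M$, let $[s]=\sum_I\hat s(I)r_Ir_I^\top$. This is the Cayley graph $[s](z,z')=s(zz')$.

A norm *contains cubes* if there is $C$ such that, for every $M$, some function $s=\sum_{I\subseteq[M]}c_{|I|}r_I$ with $c_0=0$ and $c_1=1$ satisfies $\|[s]\|\le C$. Any norm bounded by a multiple of $\|\cdot\|_{\mathrm{op},\infty}$ contains cubes: take $[s]=\mathrm{Id}-\mathbf 1$.

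**Lemma A.1.** *Assume (A1). Let $u_1,\dots,u_M\colon\Omega\to[-1,1]$ satisfy $\mathbb Eu_I=0$ for all $I\ne\emptyset$, and let $\Psi$ be the linear map $r_I\mapsto u_I$. Then $\|\Psi^*A\Psi\|\le\|A\|$ for graphs $A$ on $\Omega$, and $\|\Psi B\Psi^*\|\le\|B\|$ for graphs $B$ on $\{\pm1\}^M$.*

*Proof.* The Riesz product $\prod_i(1+z_iu_i(x))$ is the density of a coupling of $\Omega$ with the uniform cube. The maps $\Psi$ and $\Psi^*$ are its two conditional expectations. For a coupling with rational weights, pull the graph back to the support of the coupling, and apply (A1) to the fibers of the other projection. Rational couplings are dense in the polytope of all couplings, so the general case follows by continuity. ∎

**Lemma A.2.** *Every sparse admissible norm contains cubes.*

*Proof.* There is $\eta>0$ such that, for every $C$, some $A$ with $\|A\|\le1$ is farther than $\eta$ in cut norm from all graphs with entries bounded by $C$. For a partition $P$, write $E=E_P$ and $A^P=(\mathrm{Id}-E)A(\mathrm{Id}-E)$.

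*Step 1: for each $k$, some $A$ in the unit ball has $\|A^P\|_\square>\eta/2$ for all $P$ with at most $k$ classes.*

Let $\|A\|\le1$ and $|P|\le k$. Then $AE=\sum_{p\in P}g_p1_p^\top/\mu(p)$, where $g_p=A1_p$ satisfies $\|g_p\|_1\le\kappa(1)$. If $\mu(p)\le\delta^2$, replace $g_p$ by zero. Otherwise, set it to zero where $|g_p|>\kappa(1)/\delta^2$, which is a set of measure at most $\delta^2$. In either case $g_p$ changes by at most $\kappa(\delta)$ in $1$-norm.

This gives a kernel $B$ with $\|B\|_\infty\le\kappa(1)/\delta^4$ and $\|AE-B\|_1\le k\kappa(\delta)$. So $A-A^P=AE+EA-EAE$ is within $3k\kappa(\delta)$ in cut norm of the graph $B+B^*-\frac12(EB+B^*E)$, whose entries are bounded by $3\kappa(1)/\delta^4$. Choose $\delta$ with $3k\kappa(\delta)\le\eta/2$, and then choose $A$ for $C=3\kappa(1)/\delta^4$.

*Step 2: martingale differences.* Take $A$ from Step 1 with $k=3^{2M}$, and let $P_0$ be the trivial partition. Suppose $i\le2M$ and $P_{i-1}$ has at most $3^{i-1}$ classes. Choose sign functions $v,v'$ with $\langle v,A^{P_{i-1}}v'\rangle>\eta/2$. By polarization, one of the functions $w=(v\pm v')/2$ satisfies $|\langle w,A^{P_{i-1}}w\rangle|>\eta/4$. Set $u_i=(w-E_{P_{i-1}}w)/2$, and let $P_i$ refine $P_{i-1}$ by the three possible values of $w$.

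Then $|u_i|\le1$ and $|\langle u_i,Au_i\rangle|>\eta/16$. The $u_i$ are martingale differences, so $\mathbb Eu_I=0$ for $I\neq\emptyset$. Keep $M$ of them for which $\langle u_i,Au_i\rangle$ has the same sign.

*Step 3: symmetrization.* By Lemma A.1, $\|\Psi^*A\Psi\|\le1$. Average this graph over the translations and coordinate permutations of the cube. The result is a graph $\sum_Ic_{|I|}r_Ir_I^\top$ of norm at most one, with $|c_1|=\frac1M|\sum_i\langle u_i,Au_i\rangle|>\eta/16$. Subtract $c_0\mathbf 1$, which has norm at most one by (A1), and divide by $c_1$. The resulting graph has norm at most $32/\eta$. ∎

### A.2 Cubes force the barrier

**Proposition A.3.** *If a compatible norm satisfies (A1) and contains cubes, then every smoothly transferable model is WL-bounded.*

*Proof.* Let $P$ be equitable for $A$, and put $Q=A_P$. Since $(A-Q)E_P=0$, the spectral theorem gives
$$A-Q=\sum_\ell a_\ell\,u^\ell(u^\ell)^\top,\qquad \|u^\ell\|_\infty\le1,\quad E_Pu^\ell=0.$$
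Set $a=\sum_\ell|a_\ell|$ and $\rho=aC$, with $C$ from the definition of containing cubes. Fix $k\ge1$ and $\varepsilon>0$. Choose integers $M=m_0>m_1>\dots>m_k=1$ with
$$2^{m_{j+1}}m_{j+1}^2\le\varepsilon^2(m_j-1)\qquad(0\le j<k),$$
and take the function $s$ provided for this $M$.

*Step 1: a bounded family containing $Q$ and $A$.* Let $\Omega_M$ be the node space obtained by drawing a class of $P$ according to its measure, and then drawing $M$ independent points $x_1,\dots,x_M$ from that class. We view $Q$ as a graph on $\Omega_M$.

For each $\ell$, the functions $u^\ell_i(x)=u^\ell(x_i)$ are independent and centered given the class. By Lemma A.1, the linear map
$$\Lambda(g)=\sum_\ell a_\ell\sum_I\hat g(I)\,u^\ell_I(u^\ell_I)^\top$$
satisfies $\|\Lambda(g)\|\le a\|[g]\|$.

For $J\subseteq[M]$, let $d_J=\prod_{i\in J}(1+r_i)$. The convolution $s*d_J=\sum_{I\subseteq J}c_{|I|}r_I$ averages out the coordinates outside $J$. Define
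$$A_J=Q+\Lambda(s*d_J).$$
By (A1), $\|A_J-Q\|\le\rho$. A permutation $\gamma$ of the $M$ coordinates carries $A_J$ to $A_{\gamma J}$. Since $c_0=0$ and $c_1=1$, we have $A_\emptyset=Q$, and $A_{\{1\}}$ is the pullback of $A$ under $x\mapsto x_1$.

*Step 2: a convolution bound.* Let $T_b$ be translation by $b$ on the cube. Averaging $[s]$ over the partition into sets $\{z,bz\}$ gives $\frac12([s]+T_b[s])$. Hence $\|T_b[s]\|\le3C$. Since $[s*g]=\mathbb E_b\,g(b)T_b[s]$, we obtain
$$\|\Lambda(s*g)\|\le3\rho\|g\|_1.\tag{2}$$

*Step 3: two paths with the same endpoint.* For $B\in\{\emptyset,\{1\}\}$ and $0\le j\le k$, put
$$Z_j^B=\frac1k\sum_{i=1}^jA_{[m_i]}+\Big(1-\frac jk\Big)A_B.$$
These graphs lie in the ball of radius $\|Q\|+\rho$, which does not depend on $k$ or $\varepsilon$. The increment $H=Z^B_{j+1}-Z^B_j=\frac1k(A_{[m_{j+1}]}-A_B)$ has norm at most $2\rho/k$.

The permutations of $[m_j]\setminus B$ fix $Z_j^B$. Under them, $H$ averages to
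$$\bar H=\tfrac1k\Lambda\big(s*(d_B(\bar d-1))\big),\qquad \bar d=\mathbb E_Jd_J,$$
where $J$ is a uniformly random subset of $[m_j]\setminus B$ of size $m_{j+1}-|B|$. If $J'$ is an independent copy of $J$, then
$$\|\bar d-1\|_2^2=\mathbb E\,2^{|J\cap J'|}-1\le2^{m_{j+1}}\,\mathbb P(J\cap J'\neq\emptyset)\le\frac{2^{m_{j+1}}m_{j+1}^2}{m_j-1}\le\varepsilon^2.$$
The functions $d_B$ and $\bar d$ depend on disjoint coordinates, and $\|d_B\|_1=1$. So (2) gives $\|\bar H\|\le3\rho\varepsilon/k$. Summing (1) along the path yields
$$|f(Z_k^B)-f(A_B)|\le3L\rho\varepsilon+2\rho\,\omega(2\rho/k).$$
The endpoint $Z_k^B$ does not depend on $B$. Thus $|f(A)-f(Q)|$ is at most twice this bound. Let $\varepsilon\to0$ and $k\to\infty$. ∎

### A.3 From equitable partitions to symmetries

**Lemma A.4.** *Let $P$ be equitable for a graph $A$ on $\Omega$. There are a graph $\tilde A$ on a node space $\tilde\Omega$, a measure-preserving map $\pi\colon\tilde\Omega\to\Omega$, and two groups of automorphisms of $\tilde A$ with the following properties.*

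1. *Averaging $\tilde A$ over the two orbit partitions gives $\pi^*A_P$ and $\pi^*A$, respectively.*
2. *Both groups preserve the preimage of each class of $P$.*
3. *If $A\ge0$, then $\tilde A\ge0$ and $\|\tilde A\|_{\mathrm{op},\infty}=\|A\|_{\mathrm{op},\infty}$.*

*Proof.* Choose $m$ and, for each class $p$, a map $\pi_p\colon[m]\to p$ carrying the uniform measure to the conditional measure on $p$. By equitability, all row and column means of the matrix $B^{pq}(a,b)=A(\pi_pa,\pi_qb)$ equal the value $Q_{pq}$ of $A_P$ on $p\times q$. By Birkhoff's theorem, there is $c_{pq}\colon\mathsf S_m\to\mathbb R$ such that, for a uniformly random permutation $\sigma$,
$$B^{pq}(a,b)=\mathbb E[c_{pq}(\sigma)\mid\sigma(a)=b].$$
If $A\ge0$, we can take $c_{pq}\ge0$. For signed $A$, add a constant before applying the theorem and subtract it afterwards. Replacing $c_{pq}(\sigma)$ by $\frac12(c_{pq}(\sigma)+c_{qp}(\sigma^{-1}))$ preserves the identity, so we may assume $c_{pq}(\sigma)=c_{qp}(\sigma^{-1})$.

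On $\tilde\Omega=P\times\mathsf S_m$ with the product measure, define
$$\tilde A((p,g),(q,h))=c_{pq}(hg^{-1}),\qquad\pi(p,g)=\pi_p(g(1)).$$
The group $\mathsf S_m$ acts by right multiplication and fixes $\tilde A$. Its orbits are the sets $\{p\}\times\mathsf S_m$, and the corresponding averages of $\tilde A$ are $Q_{pq}$. The stabilizer of $1$ has orbits $\{(p,g):g(1)=a\}$, and the corresponding averages are $B^{pq}(a,b)$. Finally, the row means of $\tilde A$ are $\sum_q\mu(q)Q_{pq}$, which are those of $A$. ∎

*Proof of Proposition 3.2.* Under either hypothesis, the norm contains cubes. Let $Y$ be constant on the classes of $P$. Both $X$ and $Y$ pull back to $\Omega_M$, where they are fixed by all coordinate permutations. The proof of Proposition A.3 therefore applies unchanged to $\langle Y,f(\cdot,X)\rangle$. Since $Y$ is arbitrary,
$$E_Pf(A,X)=E_Pf(A_P,X)=f(A_P,X).$$
The last equality holds because $(A_P,X)$ is pulled back from the space of classes.

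If $P$ is the orbit partition of a group of automorphisms of $(A,X)$, then $f(A,X)$ is constant on classes by equivariance, and the claim follows. In general, apply this special case to $(\tilde A,X\circ\pi)$ and the two groups of Lemma A.4. This gives
$$f(A,X)\circ\pi=f(\tilde A,X\circ\pi)=f(A_P,X)\circ\pi.\qquad∎$$

## Appendix B. Approximation: details and missing proofs from Section 3

### B.1 Dense norms allow every task

**Proposition B.1.** *Every task is a uniform limit on $\mathcal G$ of compatible models $h$ with the following properties, uniformly over all graphs of all sizes.*

1. *The model $h$ is bounded and Lipschitz in cut norm.*
2. *Its gradient is Lipschitz in $\|\cdot\|_2$.*
3. *It is smoothly transferable in every dense norm.*

*Proof.* It suffices to approximate a linear combination $\phi$ of homomorphism densities of simple graphs.

*Step 1: the models.* Let $\mathcal D$ be the convex hull of the graphs $\frac12(uv^\top+vu^\top)$ with $\|u\|_\infty,\|v\|_\infty\le1$. Then $|\langle A,K\rangle|\le\|A\|_\square$ for $K\in\mathcal D$. For $R\geq 1$, let $\mathcal K_R=\{K\in R\mathcal D:0\le K\le1\}$, and define
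$$F_{R,t}(A)=\max_{K\in\mathcal K_R}\Big\{\langle A,K\rangle-\tfrac12\|K\|_2^2+t\phi(K)\Big\}.$$
By Cauchy–Schwarz, $|D^2\phi(K)[H,H]|\le C_\phi\|H\|_2^2$ whenever $0\le K\le1$. So for $0\le t\le1/(2C_\phi)$, the objective is $\frac12$-strongly concave. It has a unique maximizer $K_t(A)$, which is the gradient of $F_{R,t}$ by Danskin's theorem.

The model $F_{R,t}$ is compatible. Indeed, when $A$ and $K$ are pullbacks, the derivative of the objective in a direction $H$ depends only on the average of $H$ over the fibers. Pullback and averaging both preserve $\mathcal K_R$. Hence the pullback of a maximizer satisfies the first-order optimality condition.

*Step 2: smoothness.* Strong concavity gives, for $K=K_t(A)$ and $K'=K_t(A')$,
$$\tfrac12\|K-K'\|_2^2\le\langle A-A',K-K'\rangle\le2R\|A-A'\|_\square.\tag{3}$$
The first inequality shows that the gradient is $2$-Lipschitz in $\|\cdot\|_2$. Also, $F_{R,t}$ is $R$-Lipschitz in cut norm.

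Now fix a dense norm. Approximating $H/\|H\|$ by a bounded graph gives, for every $\varepsilon>0$,
$$|\langle H,K-K'\rangle|\le\big(2R\varepsilon+C_\varepsilon\|K-K'\|_2\big)\|H\|.$$
Together with (3) and $\|\cdot\|_\square\le\kappa(1)\|\cdot\|$, this proves that $F_{R,t}$ is smoothly transferable.

*Step 3: reading off $\phi$.* Let $h_{R,t}=(F_{R,t}-F_{R,0})/t$. Comparing the two maximizers gives
$$\phi(K_0)\le h_{R,t}\le\phi(K_t),\qquad \tfrac14\|K_t-K_0\|_2^2\le t\,(\phi(K_t)-\phi(K_0)).$$
So $h_{R,t}$ has properties 1–3, and it converges uniformly to $\phi(K_0(A))$ as $t\to0$.

*Step 4: averaging over scales.* Fix $\varepsilon>0$ and put $R_1=1$. Given $R_i$, the weak regularity lemma [16] provides $k_i$ such that each $A\in\mathcal G$ has a partition $P_i$ with at most $k_i$ classes and $\|A-A_{P_i}\|_\square\le\varepsilon/R_i$. Put $R_{i+1}=\max(R_i,k_i^2)$, so that $A_{P_i}\in\mathcal K_{R_{i+1}}$.

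Fix $A\in\mathcal G$. Let $e_i=F_{R_i,0}(A)\in[0,\frac12]$, with maximizer $K^i$. Using $A_{P_i}$ as a competitor shows $e_{i+1}\ge\frac12\|A_{P_i}\|_2^2$. Moreover, $|\langle A-A_{P_i},K^i\rangle|\le\varepsilon$. Expanding the square therefore gives
$$\|A_{P_i}-K^i\|_2^2\le2(e_{i+1}-e_i)+2\varepsilon.$$
Summing over $i\le m$ and applying Cauchy–Schwarz,
$$\frac1m\sum_{i=1}^m\|A-K^i\|_\square\le\varepsilon+\sqrt{1/m+2\varepsilon}.$$
By the counting lemma and Step 3, the model $h=\frac1m\sum_{i\le m}h_{R_i,t}$ is uniformly close to $\phi$ on $\mathcal G$ when $m$ is large and $\varepsilon,t$ are small. ∎

### B.2 Every admissible norm allows message passing

Ordinary message-passing networks need not be smooth on the balls of an arbitrary admissible norm. We replace the forward pass by a saddle-point problem.

**Proposition B.2.** *For every admissible norm, $\mathcal{MP}\subseteq\mathcal S$.*

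*Proof.* Since $\mathcal S$ is a closed algebra containing the constants, it suffices to approximate the density of a tree with at least one edge. Root the tree at $o$. Let $d(v)$ be the height of a vertex $v$, so that leaves have height zero. For each $v\ne o$, introduce variables $z_v,y_v\colon\Omega\to[0,1]$. Let $\Pi_v(y)$ be the pointwise product of $y_c$ over the children $c$ of $v$. The density of the tree is $\mathbb E\,\Pi_o(y)$, where $y$ solves
$$z_v=\Pi_v(y),\qquad y_v=Az_v.\tag{4}$$

For small $\theta>0$ and $0\le t\le\theta^{2d(o)}$, define $F_t(A)=\min_z\max_y\mathcal L_t(A;z,y)$, where
$$\mathcal L_t=\sum_{v\ne o}\theta^{2d(v)}\Big(\tfrac12\|z_v-\Pi_v(y)\|_2^2+\theta\langle y_v,Az_v\rangle-\tfrac\theta2\|y_v\|_2^2\Big)+t\,\mathbb E\,\Pi_o(y).$$
This function is strongly convex in $z$. If $c$ is a child of $v$, the weight of the term containing $\Pi_v$ is at most $\theta$ times the weight $\theta^{2d(c)+1}$ of $-\frac12\|y_c\|_2^2$. So for small $\theta$, it is also strongly concave in $y$. The constants depend on $\theta$ and the tree, but not on $A$ or $\Omega$.

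There is thus a unique saddle point. Its optimality conditions are pointwise and are preserved by pullback, so $F_t$ is compatible.

Let $(z,y)$ and $(z',y')$ be the saddle points for $A$ and $A'$. Adding their saddle inequalities gives
$$\sum_{v\neq o}\big(\|z_v-z_v'\|_2^2+\|y_v-y_v'\|_2^2\big)\le C_\theta\|A-A'\|_\square.\tag{5}$$
The saddle inequalities also give
$$\mathcal L_t(A';z',y)-\mathcal L_t(A;z',y)\le F_t(A')-F_t(A)\le\mathcal L_t(A';z,y')-\mathcal L_t(A;z,y').\tag{6}$$
Hence $DF_t(A)[H]=\sum_{v\neq o}\theta^{2d(v)+1}\langle y_v,Hz_v\rangle$. By (5) and (A2), the model $F_t$ is smoothly transferable.

Now let $A\in\mathcal G$, and let $\mathrm{clip}$ be the projection onto $[0,1]$. The optimality conditions read
$$z_v=\mathrm{clip}\big(\Pi_v(y)-\theta Ay_v\big),\qquad y_v=\mathrm{clip}\big(Az_v+O(\theta)\big),$$
with constants depending only on the tree. Since $\Pi_v(y)$ and $Az_v$ take values in $[0,1]$, the equations (4) hold up to $O(\theta)$ in sup norm. By induction from the leaves, $\mathbb E\,\Pi_o(y)$ is within $O(\theta)$ of the tree density.

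Finally, the analog of (6) in the variable $t$ places $(F_t-F_0)/t$ between the values of $\mathbb E\,\Pi_o(y)$ at the saddle points for $0$ and $t$. This smoothly transferable model is therefore within $O(\theta)$ of the tree density on $\mathcal G$. ∎

### B.3 Proof of the dichotomy

**Lemma B.3.** *For every task $\Phi$,*
$$\mathrm{dist}(\Phi,\mathcal{MP})=\tfrac12\sup|\Phi(G)-\Phi(G')|,$$
*where the supremum is over pairs of simple graphs of equal order that color refinement does not distinguish.*

*Proof.* Call the right-hand side $\delta$. Such pairs have equal tree densities [13], so the distance is at least $\delta$.

Conversely, let $\iota$ send a graphon to its sequence of tree densities. This is a continuous map onto a compact metrizable space $Y$. Two graphons in one fiber are fractionally isomorphic [14]. By [15], they are then cut-distance limits of simple graphs $G_n$ and $G'_n$ of equal order that color refinement does not distinguish. So $\Phi$ oscillates by at most $2\delta$ on each fiber.

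Fix $\varepsilon>0$. By compactness, each $y\in Y$ has a neighborhood on whose preimage $\Phi$ is within $\delta+\varepsilon$ of a constant. A partition of unity combines these constants into $g\in C(Y)$ with $|\Phi-g\circ\iota|\le\delta+\varepsilon$. By Stone–Weierstrass, $g\circ\iota\in\mathcal{MP}$. ∎

*Proof of Theorem 3.1.* The dense case is Proposition B.1. In the sparse case, Lemma A.2 and Proposition A.3 show that smoothly transferable models are WL-bounded. Lemma B.3 then gives $\mathcal S\subseteq\mathcal{MP}$, and Proposition B.2 gives the reverse inclusion. ∎

## Appendix C. The logarithmic cost: details and missing proofs from Section 4

### C.1 Lower bound

The paths in Appendix A.2 pass through very large graphs. For operator norms, a different path needs only size exponential in the number of steps.

*Proof of Proposition 4.2.* First suppose that $P$ is the orbit partition of a group $\Gamma$ of automorphisms of $A$. Choose $n_0$ so that $\Omega$ is an image of the uniform space $[n_0]$, and put $S=S_{n_02^k}(f)$.

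We work on $\Omega\times\{\pm1\}^k$. Let $T_i$ be the operator that flips the $i$th coordinate of the cube. For $B\in\{A,A_P\}$, define
$$Z_j^B=\frac1k\sum_{i=1}^jA\otimes T_i+\Big(1-\frac jk\Big)B\otimes\mathbf 1.$$
These graphs are nonnegative and satisfy $\|Z_j^B\|_{\mathrm{op},\infty}\le1$. The path starts at a duplicate of $B$, and its endpoint does not depend on $B$. The increment $H=\frac1k(A\otimes T_{j+1}-B\otimes\mathbf 1)$ has norm at most $2/k$.

Fix $j<k$, and split the nodes into $2^{k-j}$ blocks according to their last $k-j$ cube coordinates. The following permutations fix both $Z_j^B$ and $B\otimes\mathbf 1$:

- when $B=A_P$, applying an element of $\Gamma$ inside a single block;
- translating the first $j$ cube coordinates inside a single block;
- permuting the blocks.

The graph $A\otimes T_{j+1}$ only joins different blocks. The first two kinds of permutations therefore act independently on the two ends of each of its edges. Averaging over the three kinds in turn changes it into $B\otimes W$, where $W$ is the Markov operator that jumps to a uniform point outside the current block.

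We have $\|W-\mathbf 1\|_{\mathrm{op},\infty}=2^{j+1-k}$. As in (1), it follows that
$$|f(Z^B_{j+1})-f(Z^B_j)|\le\frac Sk\,2^{j+1-k}+\frac{2S}{k^2}.$$
Summing over $j<k$ and over both paths gives $|f(A)-f(A_P)|\le8S/k$.

For a general equitable partition, apply this bound to the graph $\tilde A$ and the two groups of Lemma A.4, with $n_0$ chosen for $\tilde\Omega$. ∎

*Proof of Theorem 4.1, first case and lower bound.* If $\varepsilon>\Delta$, Proposition B.2 provides one smoothly transferable model that works for all $N$.

If $\varepsilon<\Delta$, Lemma B.3 provides graphs $G,G'$ that color refinement does not distinguish, with $|\Phi(G)-\Phi(G')|=2\varepsilon+\gamma$ for some $\gamma>0$. Any $f$ within $\varepsilon$ of $\Phi$ satisfies $|f(G)-f(G')|\ge\gamma$. Apply Proposition 4.2 to both graphs with their stable colorings, and let $n_0$ be the larger of the two constants. For $N\ge2n_0$, we obtain
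$$S_N(f)\ge\frac{\gamma}{32}\big\lfloor\log_2(N/n_0)\big\rfloor.\qquad∎$$

### C.2 Upper bound

Since $\|\cdot\|_{\mathrm{op},2}\le\|\cdot\|_{\mathrm{op},p}$, it suffices to prove global bounds in the spectral norm, which we now denote by $\|\cdot\|$. Constants may depend on $\Phi$ and $\varepsilon$, but not on $N$ or the node space.

*Step 1: spectral truncation.* Take $h$ from Proposition B.1, within $\varepsilon/2$ of $\Phi$ on $\mathcal G$. Let $g$ be smooth and compactly supported, with $g=0$ on $[-\eta,\eta]$ and $|g(\lambda)-\lambda|\le2\eta$ on $[-1,1]$. Define the graph $g(A)$ by functional calculus. A pullback extends the operator $A$ by zero, so $g$ commutes with pullbacks. Since $h$ is Lipschitz in cut norm, we can fix $\eta$ so small that $|h(g(A))-\Phi(A)|\le\varepsilon$ on $\mathcal G$.

Fix an integer $R>4/\eta^2$. Let $\mathcal O$ be the open set of graphs with fewer than $R$ eigenvalues of modulus at least $\eta$.

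Write $g(A)=\int\hat g(t)e^{itA}\,dt$. By Duhamel's formula, the $j$th derivative of $A\mapsto g(A)$ is bounded in spectral norm by $\int|t|^j|\hat g(t)|\,dt$. On $\mathcal O$, the rank of $g(A)$ is less than $R$. The first and second directional derivatives are limits of finite differences, so they have rank at most $3R$. They are therefore also bounded in the Hilbert–Schmidt norm $\|\cdot\|_2$.

Consequently, on $\mathcal O$, the function $h\circ g$ and its gradient are bounded, and the gradient is locally Lipschitz with a uniform constant. It remains to construct a cutoff that equals one on $\mathcal G$ and is supported in $\mathcal O$.

*Step 2: detecting $R$ large eigenvalues.* Let $\zeta\colon\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-\eta/2,\eta/2]$ and to $1$ outside $(-\eta,\eta)$. Let $U(A)=\bigwedge^R\zeta(A)$ be the restriction of $\zeta(A)^{\otimes R}$ to antisymmetric tensors. The Fourier bound applied to $1-\zeta$ shows that $U$ has bounded first and second derivatives in spectral norm.

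If $A\in\mathcal G$, its squared eigenvalues sum to at most one. Then $\zeta(A)$ has rank less than $R$, and $U(A)=0$. If $A\notin\mathcal O$, then $\lambda_{\max}(U(A))=1$.

*Step 3: a smooth largest eigenvalue.* Put $q=3+\lceil R\log N\rceil$ and $\psi(t)=(4t)_+^q$. For a symmetric operator $U$, let $\nu(U)$ be the unique solution of
$$\operatorname{tr}\psi(U-\nu\,\mathrm{Id})=1.$$
Then $\lambda_{\max}(U)-\frac14\le\nu(U)<\lambda_{\max}(U)$.

Let $Z=U-\nu\,\mathrm{Id}$, with eigenvalues $z_i$. The function $\operatorname{tr}\psi$ is $C^2$ [23], and in an orthonormal eigenbasis of $Z$ its Hessian in a direction $H$ is
$$\sum_{i,j}\frac{\psi'(z_i)-\psi'(z_j)}{z_i-z_j}H_{ij}^2,$$
with the quotient read as $\psi''(z_i)$ when $z_i=z_j$. Since $\psi''$ is nonnegative and nondecreasing, each quotient lies in $[0,\psi''(z_i)+\psi''(z_j)]$. The Hessian thus lies in $[0,\,2\|H\|^2\operatorname{tr}\psi''(Z)]$.

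By the implicit function theorem, $\nu$ is $C^2$. Along the line $U+tH$, we have $\dot\nu=\operatorname{tr}(\psi'(Z)H)/\operatorname{tr}\psi'(Z)$. So $|\dot\nu|\le\|H\|$ in every dimension. Differentiating again and using $\|H-\dot\nu\,\mathrm{Id}\|\le2\|H\|$ gives
$$0\le\ddot\nu\le8\|H\|^2\,\frac{\operatorname{tr}\psi''(Z)}{\operatorname{tr}\psi'(Z)}.$$

Let $D$ be the dimension and $b_i=(4z_i)_+$, so that $\sum_ib_i^q=1$. Then $\sum_ib_i^{q-1}\ge1$, and Hölder's inequality gives $\sum_ib_i^{q-2}\le D^{2/q}$. Hence $\ddot\nu\le32qD^{2/q}\|H\|^2$. For graphs with at most $N$ nodes, $D\le N^R$, and so
$$0\le\ddot\nu\le32e^2q\,\|H\|^2=O(\log N)\,\|H\|^2.$$

*Step 4: the model.* Let $\xi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac12,\infty)$. Put $\chi(A)=\xi(\nu(U(A)))$, with $\chi=1$ on node spaces having fewer than $R$ points.

Pullback only appends zeros to the spectrum of $U(A)$, which does not change $\max(\nu,0)$. So $\chi$ is compatible. By Step 2, it equals one on $\mathcal G$ and vanishes on a neighborhood of the complement of $\mathcal O$. Define
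$$f(A)=\chi(A)\,h(g(A)).$$
This model is compatible and within $\varepsilon$ of $\Phi$ on $\mathcal G$. By Steps 1–3, its gradient is bounded at all sizes, independently of $N$. On graphs with at most $N$ nodes, the gradient is locally $O(\log N)$-Lipschitz everywhere, and hence globally so. This completes the proof of Theorem 4.1. ∎

## Appendix D. Limitations of this work

Our results concern the duplication sequence for graphs, and other ways of growing inputs may behave differently. The WL barrier holds on all graphs, but the approximation statements concern graph-level tasks without features and with weights in $[0,1]$. We do not claim that one message-passing network approximates a given smooth model uniformly over all sparse graphs.

The approximating models establish what is expressible, and we have not studied how to train them. Their constants may be very large. Finally, since the cost in Theorem 4.1 is only logarithmic, the dichotomy does not rule out useful higher-order models on a bounded range of sizes.
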